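\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Interpolation Under the Polyak-{\L}ojasiewicz Inequality: Exact Conditions for Convex Functions and Hardness for Nonconvex and Composite Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when finitely many points, gradients and function values come from a function satisfying the Polyak-{\L}ojasiewicz (PL) inequality. For convex functions, smooth or not, we give necessary and sufficient conditions in every dimension. They yield semidefinite programs that compute the true worst case of any fixed-step gradient method to any accuracy, although no finite system of polynomial inequalities is exact. For smooth nonconvex functions, and for both convex and nonconvex composite functions, we prove that the question is coNP-hard, even approximately. As an application, we find the exact rate of steepest descent on smooth convex PL functions. It is strictly worse than the strongly convex rate.
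\end{abstract}

\section{Introduction}

Consider the problem
\[
\min_{x\in\R^d}F(x):=f(x)+h(x),
\]
where $f$ is $L$-smooth and $h$ is closed, proper and convex. Either term may be absent. We assume that the minimum is attained and normalize it to $0$. The function $F$ satisfies the PL inequality with constant $\mu>0$ if
\begin{equation}\label{eq:PL}
\|g\|^2\ge 2\mu F(x)\qquad\text{for all }x\in\R^d,\ g\in\partial F(x).
\end{equation}
Since Polyak \cite{polyak}, this has been a standard substitute for strong convexity in proofs of linear convergence \cite{karimi,bolte17}.

The performance estimation problem (PEP) of Drori and Teboulle \cite{drori} turns worst-case analysis into semidefinite programming (SDP). Taylor et al.\ \cite{taylor} showed that it is exact once one has \emph{interpolation conditions}, that is, a description of all finite samples of the function class. For PL functions only necessary conditions have been available. Abbaszadehpeivasti et al.\ \cite{adz} and Hong and Ling \cite{hong} imposed \eqref{eq:PL} at the iterates of the gradient method. Kong, Jiang and He \cite{kong} did so for the proximal gradient method (PGM), and posed the problem of finding exact conditions. Rubbens et al.\ \cite{rubbens} derived stronger necessary conditions by adding one auxiliary point. Most recently, Cortild and Ketels \cite{cortild} found a two-point form of the PL inequality, and obtained tight rates for the gradient method and the PGM at step sizes for which quadratics are worst. The interpolation problem is recorded as open in both \cite{hong} and \cite{cortild}.

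We solve this problem for convex functions. The condition is that every data point can descend to the optimal level at a prescribed speed while staying above all the tangent planes of the data. Recording each descent at $K$ levels gives an SDP whose size is linear in $K$ and whose error is $O(K^{-2})$. We then show that, unless $\mathrm P=\mathrm{NP}$, there are no efficiently checkable conditions for the smooth class of \cite{adz,hong,rubbens,cortild} or for either composite PL class of \cite{kong}. Any fixed amount of negative curvature is enough to make the problem hard. Table~\ref{tab} summarizes these results.

\begin{table}[h]
\centering\small
\caption{Interpolation under the PL inequality.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Function class & This paper & Earlier conditions\\ \hline
convex, smooth or not & necessary and sufficient (Theorem~\ref{thm:main}) & necessary only\\
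smooth nonconvex & coNP-hard (Theorem~\ref{thm:nonconvex}) & necessary only \cite{adz,rubbens,cortild}\\
nonconvex composite & coNP-hard (Theorem~\ref{thm:nonconvex}) & necessary only \cite{kong}\\
convex composite & coNP-hard (Theorem~\ref{thm:composite}) & necessary only \cite{kong}\\ \hline
\end{tabular}
\end{table}

Sect.~\ref{s2} collects definitions and two lemmas. Sect.~\ref{s3} treats convex functions, and Sect.~\ref{s4} proves the hardness results. In Sect.~\ref{s5} the new conditions give an exact rate and an optimal step size in a case where quadratics are not worst. Sect.~\ref{s6} concludes.

\textbf{Notation.} Norms of vectors are Euclidean, and norms of matrices are spectral. We write $e_i$ for the unit coordinate vectors and $a_+=\max\{a,0\}$.

\section{Preliminaries}\label{s2}

For $\ell\ge0$, let $\cF_{-\ell,\infty}$ consist of the closed proper functions $f$ on $\R^d$ such that $f+\frac\ell2\|\cdot\|^2$ is convex. For these, $\partial f(x)=\partial(f+\frac\ell2\|\cdot\|^2)(x)-\ell x$. For $0<L<\infty$, let $\cF_{-\ell,L}$ consist of the real-valued members for which $\frac L2\|\cdot\|^2-f$ is also convex. Thus $\cF_{-L,L}$ is the class of $L$-smooth functions. Let $\cP^\mu_{-\ell,L}$ consist of the members of $\cF_{-\ell,L}$ that have minimum $0$ and satisfy \eqref{eq:PL}. Throughout, $0<\mu<L\le\infty$.

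\begin{definition}
Let $I$ be a finite index set containing $*$. A set $\{(x_i,g_i,f_i)\}_{i\in I}$ with $g_*=0$ and $f_*=0$ is \emph{$\cP^\mu_{-\ell,L}$-interpolable} if some $f\in\cP^\mu_{-\ell,L}$ has $f(x_i)=f_i$ and $g_i\in\partial f(x_i)$ for all $i$. In the \emph{composite} problem two finite sets of triples are given. They must come from functions $f\in\cF_{-\ell,L}$ and $h\in\cF_{0,\infty}$, respectively, whose sum has minimum $0$ and satisfies \eqref{eq:PL}.
\end{definition}

We use the following facts.

\begin{fact}[{\cite[Corollary 1]{taylor}}]\label{f:convex}
A finite set of triples comes from a function in $\cF_{0,L}$ if and only if, for all $i,j$,
\[
B_{i,j}:=f_j-f_i+\ip{g_j}{x_i-x_j}+\tfrac1{2L}\|g_i-g_j\|^2\le0 .
\]
\end{fact}

\begin{fact}[\cite{ms}]\label{f:ms}
If a graph has adjacency matrix $A$ and stability number $\alpha$, then the minimum of $x^\top(\mathrm{Id}+A)x$ over the unit simplex is $1/\alpha$.
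\end{fact}

\begin{fact}\label{f:weight}
Let $q$ be bounded and measurable, with $\int_t^bq\ge0$ for all $t\in[a,b]$. Then $\int_a^bwq\ge0$ for every integrable nondecreasing $w\ge0$.
\end{fact}

Fact~\ref{f:weight} follows by writing $w$ as the integral of the indicators of its superlevel sets. The next lemma is known in substance; see \cite{bdlm,dil}. We prove the form we need.

\begin{lemma}\label{l:curve}
Let $\varphi\in\cP^\nu_{-\rho,\infty}$, $\varphi(y)<\infty$ and $r=\sqrt{2\varphi(y)/\nu}$. There is an $r$-Lipschitz curve $z:[0,1]\to\R^d$ with $z(1)=y$ and $\varphi(z(t))\le t^2\varphi(y)$ for all $t$. In particular, some minimizer is within distance $r$ of $y$, and
\begin{equation}\label{eq:env}
\varphi(y)\ge(1+\eta\nu)\min_z\Big\{\varphi(z)+\frac1{2\eta}\|z-y\|^2\Big\}\qquad\text{for all }\eta>0.
\end{equation}
\end{lemma}

\begin{proof}
Put $u=\sqrt{2\varphi/\nu}$. We claim that if $u(v)\le a$ and $0\le b\le a$, then some $w$ has $u(w)\le b$ and $\|w-v\|\le a-b$.

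For $\theta\in(0,1)$, let $w$ minimize the closed coercive function $\max\{u,b\}+\theta\|\cdot-v\|$. Suppose that $u(w)>b$. For $z$ near $w$ we then have $u(z)\ge u(w)-\theta\|z-w\|>0$, and so $\varphi(z)\ge\varphi(w)-\theta\nu u(w)\|z-w\|$. The convex sum rule, applied after adding $\frac\rho2\|\cdot-w\|^2$, gives $g\in\partial\varphi(w)$ with $\|g\|\le\theta\nu u(w)<\sqrt{2\nu\varphi(w)}$. This contradicts \eqref{eq:PL}. Hence $u(w)\le b$, and comparison with $v$ gives $b+\theta\|w-v\|\le a$. A cluster point of these $w$ as $\theta\uparrow1$ proves the claim.

Apply the claim successively at the levels $(1-k2^{-m})r$, $k=0,\dots,2^m$, starting from $y$, and join the points by segments. By the Arzel\`a--Ascoli theorem, these $r$-Lipschitz curves have a convergent subsequence as $m\to\infty$. Since $\varphi$ is closed, the limit satisfies the required inequality at dyadic $t$, and then at all $t$. The last two assertions follow by taking $t=0$ and $t=1/(1+\eta\nu)$.
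\end{proof}

Smoothness can be removed by conjugation, as in \cite{taylor}. With the convention $1/\infty=0$, set
\begin{equation}\label{eq:change}
y_i=x_i-\frac{g_i}L,\qquad \varphi_i=f_i-\frac{\|g_i\|^2}{2L},\qquad \nu=\frac{\mu}{1-\mu/L},\qquad \rho=\frac{\ell}{1+\ell/L}.
\end{equation}

\begin{lemma}\label{l:moreau}
For $L<\infty$, the map that sends $\varphi$ to its envelope $f(x)=\min_y\{\varphi(y)+\frac L2\|x-y\|^2\}$ is a bijection from $\cP^\nu_{-\rho,\infty}$ onto $\cP^\mu_{-\ell,L}$. Moreover, $f$ interpolates $(x_i,g_i,f_i)$ if and only if $\varphi$ interpolates $(y_i,g_i,\varphi_i)$.
\end{lemma}

\begin{proof}
Let $q=\frac L2\|\cdot\|^2$, so that $(q-f)(x)=(\varphi+q)^*(Lx)$. Conjugation maps the closed proper $(L-\rho)$-strongly convex functions bijectively onto the $(L-\rho)^{-1}$-smooth convex functions. Since $L^2/(L-\rho)=L+\ell$, the envelope is a bijection from $\cF_{-\rho,\infty}$ onto $\cF_{-\ell,L}$. It preserves minimizers and the minimum value.

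By the optimality condition, $g=\nabla f(x)$ if and only if $g\in\partial\varphi(y)$ for $y=x-g/L$. In that case $f(x)=\varphi(y)+\|g\|^2/(2L)$, so $\|g\|^2\ge2\mu f(x)$ is equivalent to $\|g\|^2\ge2\nu\varphi(y)$.
\end{proof}

\section{Interpolation of Convex Functions under the PL Inequality}\label{s3}

In this section $\ell=0$, and we use the variables \eqref{eq:change}. Note that $B_{i,j}=\varphi_j+\ip{g_j}{y_i-y_j}-\varphi_i$. Define
\[
p(z)=\max_{j\in I}\{\varphi_j+\ip{g_j}{z-y_j}\},\qquad r_i=\sqrt{2\varphi_i/\nu}.
\]
The index $*$ ensures that $p\ge0$.

\subsection{Exact Conditions}

\begin{theorem}\label{thm:main}
Let $0<\mu<L\le\infty$ and $d\ge1$. The following are equivalent.
\begin{enumerate}
\item The set $\{(x_i,g_i,f_i)\}_{i\in I}$ is $\cP^\mu_{0,L}$-interpolable.
\item For every $i\in I$, we have $\varphi_i\ge0$, and there is an $r_i$-Lipschitz curve $z_i:[0,1]\to\R^d$ with
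\begin{equation}\label{eq:curve}
z_i(1)=y_i,\qquad p(z_i(t))\le t^2\varphi_i\quad\text{for all }t\in[0,1].
\end{equation}
\item For every $i\in I$, we have $\varphi_i\ge0$, and for all grids $0=t_0<\dots<t_K=1$ and all $\lambda_{j,k}\ge0$,
\begin{equation}\label{eq:dual}
\sum_{k=0}^K\sum_{j\in I}\lambda_{j,k}\big(B_{i,j}+(1-t_k^2)\varphi_i\big)\le r_i\sum_{m=1}^K(t_m-t_{m-1})\Big\|\sum_{k<m}\sum_{j\in I}\lambda_{j,k}g_j\Big\|.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{l:moreau}, statement 1 says that some $\varphi\in\cP^\nu_{0,\infty}$ interpolates the triples $(y_i,g_i,\varphi_i)$.

$1\Rightarrow2$. Convexity gives $p\le\varphi$, so Lemma~\ref{l:curve} supplies the curves.

$2\Rightarrow1$. Define
\[
C=\operatorname{conv}\{(z_i(t),t^2\varphi_i):i\in I,\ t\in[0,1]\},\qquad \varphi(z)=\min\{a:(z,a)\in C\},
\]
where $\min\emptyset=+\infty$. The set $C$ is compact and convex, so $\varphi$ is closed, proper and convex. By \eqref{eq:curve}, $C$ lies in the epigraph of $p$. Thus $\varphi\ge p\ge0$, while $\varphi(y_i)\le\varphi_i\le p(y_i)$. It follows that $\varphi(y_i)=\varphi_i$, $g_i\in\partial\varphi(y_i)$ and $\min\varphi=0$.

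It remains to verify the PL inequality everywhere. Let $g\in\partial\varphi(z)$ with $\varphi(z)>0$, and write a finite convex combination
\[
(z,\varphi(z))=\sum_m\lambda_m\big(z_{i_m}(t_m),\,t_m^2\varphi_{i_m}\big).
\]
Move all its points down their curves at once: for $s\in(0,1)$, let $z^s=\sum_m\lambda_mz_{i_m}(st_m)$. Then $\varphi(z^s)\le s^2\varphi(z)$, and the Cauchy--Schwarz inequality gives
\[
\|z-z^s\|\le(1-s)\sum_m\lambda_mt_mr_{i_m}\le(1-s)\sqrt{2\varphi(z)/\nu}.
\]
Therefore
\[
(1-s^2)\varphi(z)\le\ip g{z-z^s}\le(1-s)\|g\|\sqrt{2\varphi(z)/\nu}.
\]
Dividing by $1-s$ and letting $s\uparrow1$ yields $\|g\|^2\ge2\nu\varphi(z)$.

$2\Leftrightarrow3$. Fix $i$ and a grid. An $r_i$-Lipschitz curve satisfying \eqref{eq:curve} at the grid points exists if and only if there are velocities $v_m$ with $\|v_m\|\le r_i$ and
\[
B_{i,j}+(1-t_k^2)\varphi_i-\sum_{m>k}(t_m-t_{m-1})\ip{g_j}{v_m}\le0\qquad\text{for all }j,k.
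\]
By separation, finitely many affine inequalities have a common solution in a compact convex set if and only if each nonnegative combination of them has a solution there. Minimizing such a combination over the $v_m$ gives \eqref{eq:dual}. By the Arzel\`a--Ascoli theorem, solvability on every grid is equivalent to statement 2.
\end{proof}

The curves carry no gradients of their own, and different curves do not constrain each other. Statement 2 is thus a separate convex feasibility problem for each data point.

\begin{remark}
In \cite{kong} the PL inequality is assumed only on a sublevel set. If that set contains all the $x_i$, the interpolable data are the same. Indeed, suppose that $g\in\partial\varphi(y)$ and $\|g\|^2<2\nu\varphi(y)\le2\nu\varphi_i$. Then $\|g\|<\|g_i\|$, so $f$ violates the PL inequality at the point $y+g/L$, where $f\le f_i$. Hence $\varphi$ satisfies the PL inequality on $\{\varphi\le\varphi_i\}$, which is all that the proof of Lemma~\ref{l:curve} uses.
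\end{remark}

The next result shows that an infinite family such as \eqref{eq:dual} cannot be avoided.

\begin{proposition}\label{p:arctan}
Let $d\ge2$, $a,b>0$ and $y_*=-\frac12e_1-ae_2$. The data for which the triples $(y_i,g_i,\varphi_i)$ are
\[
(0,\nu e_1,\nu/2),\qquad(y_*,\nu be_2,0),\qquad(y_*,0,0)
\]
are $\cP^\mu_{0,L}$-interpolable if and only if $2a\le\arctan(1/b)$. Consequently, no finite system of polynomial inequalities, with or without auxiliary variables, characterizes the interpolability of three triples.
\end{proposition}

\begin{proof}
Since $p(y_*)=0$, constant curves serve for the last two triples. For the first we need a velocity $v=z'$, with $\|v\|\le1$, whose first two coordinates satisfy
\[
\int_t^1(v_1(s)-s)\,ds\ge0,\qquad\int_t^1v_2(s)\,ds\ge a-\frac{t^2}{2b}\qquad\text{for all }t\in[0,1].
\]
The inequality $sv_1+\sqrt{1-s^2}\,v_2\le1$ can be written as
\[
v_2\le\sqrt{1-s^2}-\frac s{\sqrt{1-s^2}}(v_1-s).
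\]
By Fact~\ref{f:weight}, the first constraint implies $\int_t^1v_2\le\int_t^1\sqrt{1-s^2}\,ds$. The choice $v=se_1+\sqrt{1-s^2}\,e_2$ satisfies the first constraint and attains this bound for every $t$. The data are therefore interpolable exactly when
\[
a\le\min_{t\in[0,1]}\Big\{\int_t^1\sqrt{1-s^2}\,ds+\frac{t^2}{2b}\Big\}=\frac12\arctan\frac1b,
\]
the minimum being attained at $t=b/\sqrt{1+b^2}$. The data depend polynomially on $(a,b)$ and $\arctan$ is transcendental, so the Tarski--Seidenberg theorem gives the last claim.
\end{proof}

\subsection{Semidefinite Form}

Fix a grid $t_k=\sin^2\omega_k$ with $0=\omega_0<\dots<\omega_K=\pi/2$, and put
\[
b=\max_k\sin^2(\omega_k-\omega_{k-1}),\qquad\theta=(1-b/2)^2.
\]
Consider the following system in auxiliary points $z_{i,k}$, where $z_{i,K}=y_i$:
\begin{equation}\label{eq:sdp}
\begin{aligned}
\varphi_j+\ip{g_j}{z_{i,k}-y_j}&\le t_k^2\varphi_i&&(i,j\in I,\ 0\le k\le K),\\
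\tfrac\nu2\|z_{i,k}-z_{i,k-1}\|^2&\le(t_k-t_{k-1})^2\varphi_i&&(i\in I,\ 1\le k\le K).
\end{aligned}
\end{equation}
It is linear in the function values and in the Gram matrix of the vectors.

\begin{theorem}\label{thm:finite}
If the data are $\cP^\mu_{0,L}$-interpolable, then \eqref{eq:sdp} is feasible. Conversely, if \eqref{eq:sdp} is feasible, then the triples $(y_i,g_i,\varphi_i)$ are $\cP^{\theta\nu}_{0,\infty}$-interpolable, and the data are $\cP^{\theta\mu}_{0,L}$-interpolable.
\end{theorem}

\begin{proof}
For the first claim, sample the curves of Theorem~\ref{thm:main}. For the second, note that \eqref{eq:sdp} forces $\varphi_i\ge0$. Let $z$ be the polygonal curve with $z(t_k)=z_{i,k}$; it is $r_i$-Lipschitz. For $s\in[t,t']=[t_{k-1},t_k]$, convexity gives $p(z(s))\le\big(s^2+(s-t)(t'-s)\big)\varphi_i$. By the arithmetic-geometric mean inequality,
\begin{align*}
(s-t)(t'-s)&=s(1-s)\big(t'(1-t)+t(1-t')\big)-s^2(1-t)(1-t')-(1-s)^2tt'\\
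&\le s(1-s)\Big(\sqrt{t'(1-t)}-\sqrt{t(1-t')}\Big)^2\le bs(1-s).
\end{align*}
With $a=b/2$ we obtain $p(z(s))\le(a+(1-a)s)^2\varphi_i$. Also $p(z(0))\le0$. Hence the curve $t\mapsto z\big((t-a)_+/(1-a)\big)$ satisfies \eqref{eq:curve} and is $r_i/\sqrt\theta$-Lipschitz. Theorem~\ref{thm:main} now applies with $\theta\nu$ in place of $\nu$. The resulting PL constant of $f$ is $(1/L+1/(\theta\nu))^{-1}\ge\theta\mu$.
\end{proof}

For $K=1$ we get $\theta=1/4$, the familiar loss in passing from quadratic growth to the PL inequality \cite{karimi,bolte17}. The grid $\omega_k=k\pi/(2K)$ gives $\theta\ge1-\pi^2/(4K^2)$.

Now let $L<\infty$ and consider any fixed-step method
\[
x_{k+1}=x_1-\sum_{j\le k}\gamma_{k,j}\nabla f(x_j),\qquad k=1,\dots,N.
\]
Let $W$ be the supremum of $f(x_{N+1})$ over all $d$, all $f\in\cP^\mu_{0,L}$ and all $x_1$ with $f(x_1)\le1$. Let $W_K$ be the supremum of $f_{N+1}$ subject to $f_1\le1$, $x_*=0$, the iteration, and \eqref{eq:sdp} on the grid $\omega_k=k\pi/(2K)$. This is an SDP with a Gram matrix of order $(N+1)(K+1)+1$.

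\begin{proposition}
We have $W\le W_K\le W+C/K^2$, where $C$ depends only on $L$ and the coefficients $\gamma_{k,j}$.
\end{proposition}

\begin{proof}
The first inequality is the first part of Theorem~\ref{thm:finite}. By the second part, every feasible point of the SDP describes a run on the envelope $f$ of some $\varphi\in\cP^{\theta\nu}_{0,\infty}$. Let $\varepsilon=1/\theta-1\le\pi^2/K^2$, and let $\tilde f$ be the envelope of $(1+\varepsilon)\varphi$. Then $\tilde f\in\cP^\mu_{0,L}$ and $f\le\tilde f\le(1+\varepsilon)f$.

If $g=\nabla f(x)$, then Lemma~\ref{l:moreau} gives $\nabla\tilde f(x+\varepsilon g/L)=(1+\varepsilon)g$. Since $\mathrm{Id}-\nabla\tilde f/L$ is nonexpansive, $\|\nabla\tilde f(x)-g\|\le\varepsilon\|g\|$. Run the method on $\tilde f$ from $x_1$, with iterates $\tilde x_k$. As $\|\nabla f(x_1)\|^2\le2L$, induction gives $\|\nabla f(x_k)\|=O(1)$, $f(x_k)=O(1)$ and $\|\tilde x_k-x_k\|=O(\varepsilon)$, with constants depending only on $L$ and the coefficients. In particular $W=O(1)$. The class and the method are invariant under $f\mapsto cf(\cdot/\sqrt c)$, so
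\[
f(x_{N+1})\le\tilde f(\tilde x_{N+1})+O(\varepsilon)\le(1+\varepsilon)W+O(\varepsilon).\qedhere
\]
\end{proof}

\begin{remark}\label{r:poly}
The rational grid $t_k=k/K$ has $b\le1/K$. For given rational data, testing \eqref{eq:sdp} then amounts to minimizing the convex function $\max_k\|z_{i,k}-z_{i,k-1}\|^2$ over a rational polyhedron, for each $i$. The ellipsoid method \cite{gls} does this to any prescribed accuracy. So one can distinguish data that are interpolable with constant $\mu$ from data that are not interpolable with constant $(1-\varepsilon)\mu$, in time polynomial in the input size and $1/\varepsilon$.
\end{remark}

\textbf{Comparison.} Keeping a single multiplier in \eqref{eq:dual} and optimizing its grid point gives
\[
B_{i,j}+\frac1{2\nu}\Big(\sqrt{2\nu\varphi_i}-\|g_j\|\Big)_+^2\le0 .
\]
This is a convex analogue of the two-point inequalities in \cite{rubbens,cortild}. It contains the inequalities of Fact~\ref{f:convex} and, for $j=i$, the pointwise PL inequality used in \cite{adz,kong,hong}. Those two conditions alone can misjudge $\mu$ by any factor. For $L=\infty$ and $0<\varepsilon<1$, the triples $(0,0,0)$, $(\varepsilon,\varepsilon,\varepsilon^2)$ and $(1/\varepsilon,1,1)$ satisfy them with $\mu=1/2$. Yet every convex interpolant equals $\varepsilon x$ on $[0,1/\varepsilon]$, so its PL constant is at most $\varepsilon^2/2$.

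\section{Hardness of Interpolation under the PL Inequality}\label{s4}

We now show that Remark~\ref{r:poly} has no counterpart for the other classes. Fix rational numbers $0<\mu<L<\infty$. Given a graph on $n$ vertices and an integer $1\le k<n$, it is coNP-complete to decide whether its stability number satisfies $\alpha\le k$. We may assume that $n$ exceeds any fixed constant.

Call an interpolation problem \emph{coNP-hard with a gap} if the graph and $k$ can be mapped in polynomial time to rational data with the following properties.
\begin{itemize}
\item If $\alpha\le k$, the data are interpolable with constant $\mu$.
\item If $\alpha>k$, they are not interpolable with constant $(1-n^{-13})\mu$, even after being embedded in a space of higher dimension.
\end{itemize}
The last clause matters because the PEP leaves the dimension free. Both of our reductions start from a variant of the copositive formulation of the stability number \cite{dkp}.

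\begin{lemma}\label{l:matrix}
Fix a rational $c>0$ and let $\delta=c/(2n^3)$. One can compute in polynomial time a rational $m\times n$ matrix $M$ with $\|M\|^2\le2c$ such that the following holds.
\begin{enumerate}
\item If $\alpha\le k$, then $\|Mx\|^2\le(c-\delta)\|x\|^2$ for all $x\ge0$.
\item If $\alpha>k$, then $\|Mu\|^2\ge c\|u\|^2+\delta$ for some $u$ in the unit simplex.
\end{enumerate}
\end{lemma}

\begin{proof}
The entries of $Q=(2k+1)(\mathrm{Id}+A)-2\mathbf 1\mathbf 1^\top$ are integers of modulus at most $2n$. Hence $\|Q\|\le2n^2$, and $2n^2\mathrm{Id}-Q$ is diagonally dominant. Write $c/(2n^2)=a/b$ in lowest terms. Then $ab(2n^2\mathrm{Id}-Q)$ is a sum of polynomially many matrices $vv^\top$, with $v=e_i$ or $v=e_i\pm e_j$. Taking the vectors $v/b$ as rows gives $M^\top M=c\,\mathrm{Id}-cQ/(2n^2)$.

If $\alpha\le k$, Fact~\ref{f:ms} gives $x^\top Qx\ge x^\top(\mathrm{Id}+A)x\ge\|x\|^2$ for $x\ge0$. If $\alpha>k$, the uniform distribution $u$ on a stable set of size $k+1$ has $u^\top Qu=-1/(k+1)\le-1/n$.
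\end{proof}

\subsection{Nonconvex Case}

\begin{theorem}\label{thm:nonconvex}
For every fixed rational $\ell>0$, both $\cP^\mu_{-\ell,L}$-interpolation and composite interpolation with $f\in\cF_{-\ell,L}$ are coNP-hard with a gap.
\end{theorem}

\begin{proof}
We first treat $\cP^\nu_{-\rho,\infty}$ for fixed rationals $\rho,\nu>0$. Constants in $O(\cdot)$ depend only on the fixed parameters.

1. \emph{The data.} Apply Lemma~\ref{l:matrix} with $c=\rho(\rho+\nu)$, and set
\[
\eta=n^{-4},\qquad\kappa=\frac{4c^2\eta^2}{\min\{\rho,\nu\}},\qquad\rho'=\rho-\kappa,\qquad\nu'=\nu-\kappa .
\]
For large $n$ we have $\kappa\le\frac12\min\{\rho,\nu\}$ and $c':=\rho'(\rho'+\nu)\ge c-\delta$. Let $q_j=\eta Me_j$ and $\Lambda=\operatorname{conv}\{q_1,\dots,q_n\}$. Every $q\in\Lambda$ satisfies $\|q\|^2\le2c\eta^2$ and $\|M^\top q\|^2\le4c^2\eta^2$. For $(x,w,s)\in\R^n\times\R^m\times\R$, define
\[
\varphi_q(x,w,s)=a(s)-\frac{\rho'}2\|x\|^2+\frac\nu2\|w\|^2+\ip q{w+sMx},\qquad a(s)=\frac1{2\nu}-s+\frac{\nu'}2s^2 .
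\]
Let $\varphi=\max\{0,\varphi_{q_1},\dots,\varphi_{q_n}\}$ on $D=\R^n_+\times\R^m\times[0,1/\nu']$, and $\varphi=+\infty$ elsewhere.

The $(x,s)$ block of $\nabla^2\varphi_q+\rho\,\mathrm{Id}$ is
\[
\begin{pmatrix}\kappa\,\mathrm{Id}&M^\top q\\ q^\top M&\rho+\nu'\end{pmatrix},
\]
which is positive semidefinite because $\kappa\rho\ge\|M^\top q\|^2$. Thus $\varphi\in\cF_{-\rho,\infty}$. Since $a(1/\nu')<0$, the point $(0,0,1/\nu')$ is a minimizer with value $0$.

Put $T=\eta/(1+\eta\nu')$, so that $a'(T)=-T/\eta$. The data consist of this minimizer and the following samples of $\varphi$, for $j=1,\dots,n$:
\begin{itemize}
\item the point $P_j=(\eta e_j,0,0)$, with value $\frac1{2\nu}-\frac{\rho'}2\eta^2$ and subgradient $\nabla\varphi_{q_j}(P_j)$;
\item the point $P_0=(0,0,T)$, with value $a(T)$ and subgradient $(TM^\top q_j,\,q_j,\,-T/\eta)$.
\end{itemize}
These are valid samples, since at each of these points all the $\varphi_q$ are equal and positive.

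2. \emph{If $\alpha\le k$, then $\varphi\in\cP^\nu_{-\rho,\infty}$.} Let $\xi=(\xi_x,\xi_w,\xi_s)$ be a subgradient at a point $(x,w,s)$ where $\varphi>0$. Since $\varphi_q$ is affine in $q$, there is $q\in\Lambda$ such that $\varphi=\varphi_q$ at this point and $\xi-\nabla\varphi_q$ is normal to $D$. The $x$-component of the normal is orthogonal to $x$. Its $s$-component has a nonnegative product with $a'(s)$, because $a'(0)=-1$ and $a'(1/\nu')=0$. With $b=\ip q{Mx}$, we obtain $\xi_w=q+\nu w$ and
\begin{align*}
\|\xi_x\|^2&\ge-2\rho'\ip{\xi_x}x-\rho'^2\|x\|^2=\rho'^2\|x\|^2-2\rho'sb,\\
\xi_s^2&\ge2a'(s)\xi_s-a'(s)^2\ge a'(s)^2+2a'(s)b.
\end{align*}
Using $a'(s)^2-2\nu a(s)=\kappa s(2-\nu's)$ and then $b\le\sqrt{c'}\,\|x\|\|q\|$, we find
\begin{align*}
\|\xi\|^2-2\nu\varphi&\ge\kappa s(2-\nu's)+c'\|x\|^2+\|q\|^2-2(1+\rho s)b\\
&\ge s\big(\kappa(2-\nu's)-\rho(2+\rho s)\|q\|^2\big)\\
&\ge s\big(\kappa-4c^2\eta^2/\nu\big)\ge0.
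\end{align*}
The third inequality uses $s\le1/\nu'\le2/\nu$.

3. \emph{If $\alpha>k$, there is no interpolant with constant $\tilde\nu=(1-\eta^3)\nu$.} Suppose that $\psi\in\cP^{\tilde\nu}_{-\rho,\infty}$ is one. Extra dimensions can be absorbed into $w$ by appending zero rows to $M$. Take $u$ from Lemma~\ref{l:matrix}, and set
\[
\bar x=\eta u,\qquad q=M\bar x\in\Lambda,\qquad y=(\bar x,0,0)=\sum_{j=1}^nu_jP_j .
\]
Convexity of $\psi+\frac\rho2\|\cdot\|^2$ gives
\begin{equation}\label{eq:up}
\psi(y)\le\frac1{2\nu}-\frac\rho2\|\bar x\|^2+\frac{\kappa\eta^2}2 .
\end{equation}
The set $\partial\psi(P_0)$ is convex, so it contains $(TM^\top q,q,-T/\eta)$. Hence
\[
\psi(x,w,s)\ge a(T)-\frac T\eta(s-T)+\ip q{w+TMx}-\frac\rho2\big(\|x\|^2+\|w\|^2+(s-T)^2\big).
\]
Add $\frac1{2\eta}\|(x,w,s)-y\|^2$ to the right-hand side. For $\eta\rho<1$ the result is a strictly convex quadratic, separable in $x$, $w$ and $s$. Its minimizer has $s=T$, and its minimum is
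\[
E=\frac1{2\nu}-\frac T2-\frac\rho2\|\bar x\|^2+T\|q\|^2-\frac{\eta\big(\|q\|^2+\|TM^\top q-\rho\bar x\|^2\big)}{2(1-\eta\rho)}.
\]
Now $T=\eta/(1+\eta\nu)+O(\eta^4)$, and $\bar x$, $q$ and $M^\top q$ have norm $O(\eta)$. Therefore
\[
E=\frac1{2\nu(1+\eta\nu)}-\frac\rho2\|\bar x\|^2+\frac\eta2\big(\|q\|^2-\rho^2\|\bar x\|^2\big)+O(\eta^4).
\]
By \eqref{eq:env},
\[
\psi(y)\ge(1+\eta\tilde\nu)E=\frac1{2\nu}-\frac\rho2\|\bar x\|^2+\frac\eta2\big(\|M\bar x\|^2-c\|\bar x\|^2\big)+O(\eta^4).
\]
Together with \eqref{eq:up}, this gives $\eta^3\delta=O(\eta^4)$. That means $n^{-3}=O(n^{-4})$, which is false for large $n$.

4. \emph{The two classes.} For $\cP^\mu_{-\ell,L}$, take $\rho$ and $\nu$ from \eqref{eq:change} and transform the data by Lemma~\ref{l:moreau}. The constant $(1-n^{-13})\mu$ corresponds to $(1-O(n^{-13}))\nu$, which exceeds $\tilde\nu$ for large $n$.

For the composite class, take $\rho=\ell$ and $\nu=\mu$, and split each sample according to $f=-\frac\ell2\|\cdot\|^2$ and $h=\varphi+\frac\ell2\|\cdot\|^2$. If $\alpha\le k$, this pair is an interpolant by step 2. The sum of any interpolating pair lies in $\cF_{-\ell,\infty}$ and interpolates the samples of $\varphi$, so step 3 covers the case $\alpha>k$.
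\end{proof}

\subsection{Convex Composite Case}

When $f$ is convex, so is $F=f+h$, and one might expect Theorem~\ref{thm:main} to extend. However, the PGM observes $f$ and $h$ separately, and this alone makes the problem hard.

\begin{theorem}\label{thm:composite}
Composite interpolation with $f\in\cF_{0,L}$ is coNP-hard with a gap.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l:matrix} with $c=L/\mu-1$. On $\R^n\times\R^m$, let $f(x,w)=\frac L2\|x\|^2$, and let $h$ be the indicator of the cone $\{(x,Mx):x\ge0\}$. Sample $f$ at the origin and at all the points $(\pm e_i,0)$ and $(0,Me_i)$. Sample $h$ at the points $(e_i,Me_i)$ with subgradient $0$, and at the origin with the subgradients $0$ and $\pm(M^\top e_j,-e_j)$, $j=1,\dots,m$.

1. Suppose that $\alpha\le k$. A normal to the cone at $z=(x,Mx)\ne0$ is orthogonal to $z$. So every $\xi\in\partial F(z)$ has $\ip\xi z=L\|x\|^2$, and
\[
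\|\xi\|^2\ge\frac{L^2\|x\|^4}{\|z\|^2}\ge\frac{L^2\|x\|^2}{1+c}=2\mu F(z).
\]

2. Suppose that $\alpha>k$, and that $(\tilde f,\tilde h)$ interpolates the data with constant $\tilde\mu$, possibly in a higher dimension. The samples at the origin show that both functions are nonnegative, so both vanish at every minimizer of their sum. Let $(x,w)$ be the first $n+m$ coordinates of such a minimizer. The subgradients of $\tilde h$ at the origin force $w=Mx$. The gradient of $\tilde f$ vanishes at the minimizer, so Fact~\ref{f:convex} with the samples at $(\pm e_i,0)$ gives $\pm L\ip{e_i}x\le0$. Hence $(x,w)=0$.

Take $u$ from Lemma~\ref{l:matrix}. By convexity, $\tilde h(u,Mu)=0$ and $\tilde f(0,Mu)=0$. Smoothness then gives $\tilde f(u,Mu)\le\frac L2\|u\|^2$. The distance bound in Lemma~\ref{l:curve} yields
\[
L\|u\|^2\ge\tilde\mu\big(\|u\|^2+\|Mu\|^2\big)\ge\tilde\mu\big(L\|u\|^2/\mu+\delta\big).
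\]
Since $\|u\|\le1$, we get $\tilde\mu\le\mu/(1+\mu\delta/L)<(1-n^{-13})\mu$ for large $n$.
\end{proof}

\begin{remark}
The reductions also show, with no complexity assumption, that conditions involving boundedly many triples at a time cannot be exact for these classes in all dimensions. Take the edgeless graph and $k=n-1$. The data are not interpolable. They become interpolable if any one sample $P_i$ with $i\ge1$, or $(e_i,Me_i)$, is removed: restrict $x$ to the face $\ip{e_i}x=0$, on which the first inequality of Lemma~\ref{l:matrix} holds.
\end{remark}

\section{Application to the Optimal Step Size}\label{s5}

We illustrate both directions of Theorem~\ref{thm:main} on the gradient method $x_{k+1}=x_k-\gamma_k\nabla f(x_k)$. Necessity gives the upper bound, and sufficiency gives the worst-case function.

\begin{theorem}\label{thm:rate}
Let $0<\mu<L<\infty$ and $\sigma=\mu/(L-\mu)$. Define $\tau\in(0,1)$ and $\gamma_*$ by
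\[
\arctan\tau+\sigma\tau=\frac\pi4,\qquad\gamma_*=\frac1L\Big(1+\frac{\sin(2\sigma\tau)}{2\sigma}\Big).
\]
\begin{enumerate}
\item If $f\in\cP^\mu_{0,L}$, and $\gamma_k$ equals $\gamma_*$ or is chosen by exact line search, then $f(x_{k+1})\le\tau^2f(x_k)$.
\item For every $N$ there are $f\in\cP^\mu_{0,L}$ on $\R^2$ and a starting point such that $\gamma_*$ is an exact line search step at each of the first $N$ iterations, and $f(x_{N+1})=\tau^{2N}f(x_1)>0$.
\end{enumerate}
In particular, no step size rule has a smaller worst-case one-step factor than $\tau^2$.
\end{theorem}

\begin{proof}
Rescale so that $L=1$ and $\nu=\sigma$. Let $\beta=\gamma_*-1$, $\omega_0=\arctan\tau$ and $J=[\omega_0,\pi/2-\omega_0]$. The definitions of $\tau$ and $\gamma_*$ give
\begin{equation}\label{eq:J}
|J|=2\nu\tau,\qquad\int_J\sin^2\omega\,d\omega=\int_J\cos^2\omega\,d\omega=\nu\tau,\qquad\int_J\sin\omega\cos\omega\,d\omega=\nu\beta .
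\end{equation}

1. Sample $f$ at two arbitrary points $x_1,x_2$, and let $z_1$ be the curve of Theorem~\ref{thm:main}. Parametrize $t\in[\tau,1]$ by $t=\sin\omega/\cos\omega_0$ with $\omega\in J$. Put $V(\omega)=z_1'(t)/\cos\omega_0$, so that $\|V\|\le R:=r_1/\cos\omega_0$. The affine piece of $p$ with $j=1$, inserted in \eqref{eq:curve}, gives
\[
\int_{\omega'}^{\pi/2-\omega_0}\big(\ip{g_1}V-\nu R^2\sin\omega\big)\cos\omega\,d\omega\ge0\qquad\text{for all }\omega'\in J.
\]
By Fact~\ref{f:weight} with the weight $\tan\omega$, and by \eqref{eq:J},
\[
\int_J\ip{g_1}V\sin\omega\,d\omega\ge\nu^2\tau R^2\ge\frac\nu2\int_J\|V\|^2d\omega .
\]
The piece with $j=2$, at $t=\tau$, now gives
\begin{align*}
\varphi_2+\ip{g_2}{y_1-y_2}-\tau^2\varphi_1&\le\int_J\ip{g_2}V\cos\omega\,d\omega\\
&\le\int_J\Big(\ip{g_2\cos\omega+\tau g_1\sin\omega}V-\frac{\nu\tau}2\|V\|^2\Big)d\omega\\
&\le\frac1{2\nu\tau}\int_J\|g_2\cos\omega+\tau g_1\sin\omega\|^2d\omega\\
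&=\tfrac12\|g_2\|^2+\tfrac{\tau^2}2\|g_1\|^2+\beta\ip{g_1}{g_2}.
\end{align*}
In the original variables this reads
\[
f_2\le\tau^2f_1+\ip{g_2}{x_2-x_1+\gamma_*g_1}.
\]
The last term vanishes for the step $\gamma_*$. It also vanishes for exact line search, where $g_2$ is orthogonal to $g_1$ and to $x_2-x_1$.

2. Let $u_k=e_1$ for odd $k$ and $u_k=e_2$ for even $k$, and let $r_k=\tau^k\cos\omega_0/\nu$ for $k\ge1$. Every $r\in(r_{k+1},r_k)$ can be written as $r=\tau^k\sin\omega/\nu$ with $\omega\in J$. Define a unit-speed curve $Z$ on $[0,r_1]$ by $Z(0)=0$ and, for such $r$,
\[
Z'(r)=u_k\sin\omega+u_{k+1}\cos\omega .
\]
Both coordinates of $Z'$ always lie in $[\sin\omega_0,\cos\omega_0]$. Take $y_*=0$ and
\[
y_k=Z(r_k),\qquad g_k=\tau^ku_k,\qquad\varphi_k=\nu r_k^2/2,\qquad k=1,\dots,N+1.
\]
The derivative of $r\mapsto\nu r^2/2-\ip{g_k}{Z(r)}$ is nonpositive below $r_{k+1}$, zero on $(r_{k+1},r_k)$ and nonnegative above $r_k$. This function is therefore minimized at $r_k$, for every $k$, which means that $p(Z(r))\le\nu r^2/2$. So the curves $z_k(t)=Z(tr_k)$ satisfy \eqref{eq:curve}, and Theorem~\ref{thm:main} provides an interpolant $f\in\cP^\mu_{0,1}$.

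By \eqref{eq:J}, $y_k-y_{k+1}=\beta g_k+g_{k+1}$. Since $x_k=y_k+g_k$, this says that $x_{k+1}=x_k-\gamma_*g_k$. The step is an exact line search step because $\ip{g_{k+1}}{g_k}=0$. Finally, $f_k=\varphi_k+\frac12\|g_k\|^2$ is a fixed positive multiple of $\tau^{2k}$.
\end{proof}

\textbf{Comparison.} For $\mu$-strongly convex functions, de Klerk et al.\ \cite{dgt} proved that exact line search has the factor $\tau_0^2$, where $\tau_0=(L-\mu)/(L+\mu)$. The device of treating line search and a fixed step by one inequality comes from their work. With $q=\mu/L$,
\[
\arctan\tau_0+\sigma\tau_0=\frac\pi4-\arctan q+\frac q{1+q}<\frac\pi4 .
\]
Hence $\tau>\tau_0$ for all $0<\mu<L$, and $\tau/\tau_0\to\pi/2$ as $\mu\to L$. Cortild and Ketels \cite{cortild} showed that the PL and strongly convex factors coincide when $\gamma L\in(0,1]\cup[2-\mu/L,2)$. Theorem~\ref{thm:rate} shows that the best one-step factors of the two classes differ, even when the PL function is convex.

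\section{Conclusion}\label{s6}

Convex PL functions have exact interpolation conditions, and these make the true worst case of every fixed-step gradient method computable by semidefinite programming. For smooth nonconvex functions and for both composite classes, no conditions checkable in polynomial time exist unless $\mathrm P=\mathrm{NP}$. This holds even if an inverse-polynomial error in $\mu$ is allowed.

The hardness results concern general data. They do not exclude tight analyses of particular methods, such as those in \cite{cortild}. We do not know whether the nonconvex and composite problems become tractable when a fixed relative error in $\mu$ is allowed, and we have not treated the residual variant of the PL inequality studied in \cite{kong}.

\end{document}
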